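\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assmptn}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Computational Intractability of Dictionary Learning with More Atoms and Denser Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $N$ signals in $\R^n$ have two trivial representations: a basis codes them with $n$ coefficients each, and the signals themselves form a dictionary of $N$ atoms. We show that, in general, an efficient algorithm cannot substantially improve on these. Suppose that the signals are $n^\epsilon$-sparse in a dictionary of $k=\mathrm{poly}(n)$ atoms, up to a small error. We prove that it is intractable to make them even $(n-1)$-sparse, although the algorithm may use any fixed power of $k$ as its number of atoms and may increase the error by an exponential factor. The result assumes that noiseless compressed sensing with a linear number of Gaussian measurements needs time polynomially related to exhaustive search. It follows from an unconditional reduction which turns any learner that saves one coefficient into a sparse recovery algorithm. Under the standard learning with errors assumption, we also rule out every constant factor approximation of the sparsity, again with polynomially many extra atoms. This second result holds for exactly sparse data and inverse polynomial accuracy.
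\end{abstract}

\section{Introduction}
Compressed sensing rests on the fact that many signals are combinations of a few atoms of a suitable dictionary \cite{donoho,crt}. When no such dictionary is known, one tries to learn it from examples, usually by an alternating method such as K-SVD \cite{ksvd}. Polynomial time algorithms with recovery guarantees are known for random coefficient models under various conditions on the dictionary \cite{sww,agm,bks}.

Without such conditions the problem is hard. Razaviyayn, Tseng and Luo \cite{rtl} proved that finding the best fit to inverse polynomial accuracy is NP-hard, already with two atoms and one coefficient per signal. Tillmann \cite{tillmann} showed that the optimal sparsity in a square dictionary cannot be approximated within $2^{\log^{1-\epsilon}n}$, unless NP has quasi-polynomial time algorithms. There are also strong lower bounds for coding a signal in a prescribed dictionary \cite{natarajan,fkt,gvv}.

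These results fix either the dictionary or its size. In compression and denoising, however, a larger dictionary or a somewhat denser code is usually acceptable, and this freedom is known to help. Bhaskara and Tai \cite{bt} compete in polynomial time with the best $s$-sparse representation over $k$ atoms, provided its coefficients have bounded norm. They use $k\cdot\mathrm{poly}(s/\eta)$ atoms and sparsity $\mathrm{poly}(s/\eta)$, and lose an $\eta$ fraction of the total signal energy. A multiplicative guarantee on the error is available when $k$ is a constant \cite{ddwy}. This leaves a basic question. Does dictionary learning have an efficient approximation algorithm once the number of atoms, the sparsity and the error may all be relaxed?

In this paper we give a negative answer in which the first two relaxations are pushed almost to their trivial limits. Theorem~\ref{thm:main} shows that a learner cannot save even one coefficient per signal on data that are $n^\epsilon$-sparse. It assumes that the familiar gap between identifiability and efficient recovery in compressed sensing is real, in a quantitative form stated below. Theorem~\ref{thm:lwe} gives an arbitrarily large constant gap under a standard cryptographic assumption. To our knowledge, these are the first lower bounds for general polynomial time algorithms that allow both polynomially more atoms and denser codes. Neither is an NP-hardness result. Average-case assumptions are customary when the learner may choose its own representation \cite{kv,dls}, and there are known obstacles to replacing them by $P\ne NP$ in such settings \cite{abx}.

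The difficulty is that the learned dictionary need not resemble the true one, so the learned codes need not reveal the true supports. We overcome this by giving the learner all monomials of a fixed degree in a measurement vector. A saved coefficient then yields a polynomial that nearly vanishes at the measurement, and its derivatives expose the support. Lifting to monomials and differentiating is the idea behind generalized principal component analysis \cite{vms}. There, a polynomial is fitted to all the subspaces at once, which would be too expensive here. In our reduction the learner supplies a separate polynomial for each signal.

\section{Problem Statement}
The training signals are the columns of $Y\in\R^{n\times N}$. We consider the formulation studied in \cite{ksvd,rtl},
\begin{equation}\label{eq:dl}
\min_{A\in\R^{n\times k},\,X\in\R^{k\times N}}\ \|Y-AX\|_F^2
\quad\text{s.t.}\quad \|x_j\|_0\le s,\ \ j=1,\ldots,N,
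\end{equation}
where $x_j$ is column $j$ of $X$. We ask for only a very weak approximation to it.

\begin{dfn}\label{def:learner}
Fix an integer $a\ge1$. A \emph{learner} is a randomized algorithm whose input is a rational matrix $Y$, integers $k\ge n>s$, and a rational $\gamma>0$. Its running time is polynomial in $k$ and the input length. It \emph{succeeds at} $(n,k,s)$ if the following holds for all $N$, $Y$ and $\gamma$. Whenever \eqref{eq:dl} has a feasible point with $\|Y-AX\|_F\le\gamma$, the learner returns, with probability at least $2/3$, rational matrices $\hat A,\hat X$ such that
\begin{itemize}
\item[(i)] $\hat A$ has at most $k^aN^{1-1/a}$ columns;
\item[(ii)] every column of $\hat X$ has at most $n-1$ nonzero entries;
\item[(iii)] $\|Y-\hat A\hat X\|_F\le 2^{k^a}\gamma$.
\end{itemize}
\end{dfn}

Such an output always exists, since one can round the feasible point. The task becomes trivial if $N$ columns are allowed in (i), or $n$ entries in (ii). We impose no incoherence or norm condition on the output.

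Throughout the paper we use
\begin{equation}\label{eq:NK}
N=k^{a(a+3)},\qquad K=k^aN^{1-1/a}=N/k^3 .
\end{equation}
After padding with zero columns, we may assume that $\hat A\in\R^{n\times K}$.

\section{Complexity Analysis}
\subsection{Saving one coefficient is hard}
We reduce from the following problem.

\smallskip
\noindent\textbf{Sparse Recovery Problem:} Let $p\ge m>r$, and let $\Phi\in\R^{m\times p}$ have columns $\phi_1,\ldots,\phi_p$. A \emph{random signal} $u\in\R^p$ has a uniformly random support $I$ of size $r$, and independent standard Gaussian entries on $I$. Given $\Phi$ and $z=\Phi u$, find $I$.
\smallskip

There is no noise. An algorithm may read each input number to accuracy $2^{-B}$ at a cost of $B$ steps. For integers $L>C\ge2$, let $\mathrm{CS}(C,L)$ be the case in which $m=Cr$, $p=Lr$, and $\Phi$ has independent standard Gaussian entries. We call it \emph{solvable in time $T(r)$} if a randomized algorithm finds $I$ within that time, with probability at least $1/2$, for all large $r$.

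The support is almost surely determined by $z$, and exhaustive search finds it in time $L^{O(r)}$. On the other hand, $\ell_1$ minimization needs $C$ to be of order $\log L$ \cite{dt}. For much larger $L$, the best approach we know guesses a set of $e^{O(C)}r$ columns containing $I$, which takes $(Le^{-O(C)})^r$ trials.

\begin{assmptn}\label{as:cs}
\emph{Strong form:} there is $\delta>0$ such that, for every $C\ge2$, there are arbitrarily large $L$ for which $\mathrm{CS}(C,L)$ is not solvable in time $L^{\delta r}$.

\emph{Weak form:} there are $L>C\ge2$ and $\delta>0$ such that $\mathrm{CS}(C,L)$ is not solvable in time $2^{\delta r}$.
\end{assmptn}

The weak form says that some point of the conjectured hard phase of Gaussian compressed sensing \cite{kmssz} takes exponential time. The strong form is our quantitative version of that conjecture. Related evidence comes from lower bounds against restricted algorithms for binary signals \cite{gz,franz}, and from worst-case lower bounds \cite{gv}. None of these proves the assumption.

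\begin{thm}\label{thm:main}
Fix $a\ge1$ and any learner.
\begin{itemize}
\item[(a)] Under the strong form of Assumption~\ref{as:cs}, for every $\epsilon>0$ there is a constant $b$ such that the learner fails at infinitely many triples $(n,k,s)$ with $s\le n^\epsilon$ and $k\le n^b$.
\item[(b)] Under the weak form, there are constants $b,c>0$ such that the learner fails at infinitely many triples with $s\le n^{1-c}$ and $k\le n^b$.
\end{itemize}
\end{thm}

\begin{proof}
For an integer $1\le t\le r$, put
\begin{equation}\label{eq:nks}
n=\binom{m+t-1}{t},\qquad k=\binom{p+t-1}{t},\qquad s=\binom{r+t-1}{t}.
\end{equation}
Theorem~\ref{thm:red} in Section~\ref{sec:alg} shows that a learner which succeeds at this triple solves Gaussian sparse recovery in time $k^{c_0}$. The constant $c_0$ depends only on $a$ and the learner.

Take $m=Cr$, $p=Lr$ and $t=\lceil r/D\rceil$, where the integer $D$ is chosen below. For $r\ge D$ we have $r/D\le t\le 2r/D$. The bounds $(x/t)^t\le\binom{x+t-1}{t}\le(2ex/t)^t$, valid for $x\ge t$, give
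\begin{equation}\label{eq:sizes}
s\le(2eD)^t,\qquad C^t\le n\le k\le(2eLD)^t .
\end{equation}
In particular, $k\le n^b$ with $b=\log_2(2eLD)$.

For (a), first choose $D\ge4c_0/\delta$. Next choose $C$ with $C^\epsilon\ge2eD$, and then choose $L\ge2eD$ as in the assumption. By \eqref{eq:sizes},
\[
s\le C^{\epsilon t}\le n^\epsilon,\qquad k^{c_0}\le L^{2c_0t}\le L^{\delta r}.
\]
Hence the learner cannot succeed at these triples for all large $r$.

For (b), take $C,L,\delta$ from the assumption, and choose $D$ with $2c_0\log_2(2eLD)\le\delta D$. Then $k^{c_0}\le2^{\delta r}$, so the learner again fails for infinitely many $r$. Finally,
\[
\frac ns=\prod_{i=0}^{t-1}\frac{Cr+i}{r+i}\ge(3/2)^t\ge n^c,
\qquad c=\frac{\log(3/2)}{\log(2eLD)} .\qedhere
\]
\end{proof}

\begin{rmk}
The theorem remains true if the learner is also given the true dictionary, to polynomially many bits, because the reduction can compute it. Thus the obstacle is not identifiability. Nor does the theorem follow from the hardness of coding in a prescribed dictionary, since the learner is free to replace that dictionary by a much larger one.
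\end{rmk}

\begin{rmk}
The tolerance in the reduction is $\gamma=2^{-\mathrm{poly}(k)}$. The theorem therefore concerns multiplicative approximation of the error. It is consistent with the additive guarantee of \cite{bt}.
\end{rmk}

\subsection{Exactly sparse data and a standard assumption}
Our second result has a smaller sparsity gap. In return, the data are exactly sparse, the dictionary is only slightly overcomplete, and all entries are polynomially bounded integers.

\begin{assmptn}[Learning with errors]\label{as:lwe}
Let $q=q(d)\ge d^2$ be any polynomially bounded, efficiently computable sequence of primes. Let $w,g_1,g_2,\ldots$ be independent and uniform in $\Z_q^d$. Let $e_1,e_2,\ldots$ be independent centered Gaussians of standard deviation $2\sqrt d$, rounded to integers. No algorithm running in time $\mathrm{poly}(d)$ distinguishes the pairs $(g_j,\langle w,g_j\rangle+e_j\bmod q)$ from uniform pairs with inverse polynomial advantage.
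\end{assmptn}

This follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors \cite{regev}.

\begin{thm}\label{thm:lwe}
Suppose Assumption~\ref{as:lwe} holds. For every $\epsilon\in(0,1/2)$ and integer $a\ge1$, there is a constant $b$ such that no randomized polynomial time algorithm solves the following task with probability at least $2/3$. The input is a matrix $Y\in\{0,\ldots,n^b\}^{n\times N}$ for which \eqref{eq:dl} has an exact solution $Y=AX$ with $k=\lfloor n^{1+\epsilon}\rfloor$ and $s=\lfloor\epsilon n\rfloor$. The output must have at most $k^aN^{1-1/a}$ atoms, at most $(1-\epsilon)n$ coefficients per signal, and $\|Y-\hat A\hat X\|_F^2\le N/2$.
\end{thm}

\begin{proof}
Let $h=\lceil2/\epsilon\rceil$ and $n=h\,d^{\lceil6h/\epsilon\rceil}$, and let $d\to\infty$. Define $N,K$ by \eqref{eq:NK}, and let $q$ be the least prime above $3n(2N)^h$. All these numbers are polynomial in $d$, and $q\le n^b$ for a constant $b$. Let $Y$ have columns
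\begin{equation}\label{eq:lwe}
y_j=(Wg_j+e_j)\bmod q\ \in\{0,\ldots,q-1\}^n .
\end{equation}
Here $W\in\Z_q^{n\times d}$ and $g_j\in\Z_q^d$ are uniform, and the entries of $e_j\in\Z^n$ are independent errors as in Assumption~\ref{as:lwe}. We use two claims, proved in the appendix.

\smallskip
\noindent\textbf{Claim 1:} With probability $1-o(1)$, the matrix \eqref{eq:lwe} has an exact factorization with at most $k$ atoms and at most $\epsilon n$ coefficients per signal.

\smallskip
\noindent\textbf{Claim 2:} If $Y$ is uniform in $\{0,\ldots,q-1\}^{n\times N}$, then with probability $1-o(1)$ no real pair $(\hat A,\hat X)$ meets the output requirements.
\smallskip

Suppose an algorithm solves the task. By running it and checking its output, we distinguish \eqref{eq:lwe} from a uniform matrix with advantage $2/3-o(1)$. Replace the rows of \eqref{eq:lwe} by uniform rows, one at a time. For a random index $i$, the replacement of row $i$ is detected with advantage $(2/3-o(1))/n$. Given $N$ challenge pairs from Assumption~\ref{as:lwe}, place their second components in row $i$, fill the earlier rows uniformly, and generate the later rows from the vectors $g_j$ with fresh secrets and errors. This distinguishes the challenge from uniform, a contradiction.
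\end{proof}

\section{Algorithms}\label{sec:alg}
We now construct the recovery algorithm used in Theorem~\ref{thm:main}. This section needs no hardness assumption, and the sensing matrix need not be random. Call $\Phi$ \emph{admissible} if its entries are at most $p$ in absolute value and every $m\times m$ submatrix has smallest singular value at least $4^{-p}$.

Fix $p\ge m>r\ge t\ge1$, and define $n,k,s,N,K$ by \eqref{eq:nks} and \eqref{eq:NK}. Note that $p,n\le k$ and $k^4\le N$. For a vector $w$ of any length, let $\nu(w)$ list all monomials of degree exactly $t$ in its entries. Each such monomial in $\Phi u$ is a form of degree $t$ in $u$. Hence there is a matrix $A\in\R^{n\times k}$, depending only on $\Phi$, with
\begin{equation}\label{eq:lift}
\nu(\Phi u)=A\,\nu(u)\qquad\text{for all }u\in\R^p .
\end{equation}
If $u$ is $r$-sparse, then $\nu(u)$ is $s$-sparse. So the lifted measurements are valid data for dictionary learning.

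We use the accuracy parameters
\[
\theta=N^{-2n},\qquad \zeta=\tfrac12\,8^{-k}\theta,\qquad
\gamma=\frac{\zeta^t}{2k\,2^{k^a}},\qquad
B=\left\lceil\log_2\frac{\sqrt{nN}\,t\,k^{4t}}{\gamma}\right\rceil .
\]
Observe that $B$ is polynomial in $k$. To a dictionary $\hat A\in\R^{n\times K}$ we associate the family $\mathcal P(\hat A)$ of polynomials
\[
P_H(w)=\det\,[\,\nu(w),\,H\,],\qquad w\in\R^m,
\]
where $H$ ranges over all choices of $n-1$ columns from $\hat A$ and the $n\times n$ identity matrix. The coefficient vector of $P_H$ is orthogonal to the columns of $H$. It is nonzero whenever these columns are independent. For a multi-index $\alpha$, the symbol $\partial^\alpha$ denotes the corresponding partial derivative, of order $|\alpha|$.

\begin{algorithm}[ht]
\caption{Sparse recovery from a dictionary learner}\label{alg:rec}
\begin{algorithmic}[1]
\REQUIRE $\Phi$ and $z=\Phi u$
\STATE Pick $j^*\in\{1,\ldots,N\}$ uniformly and set $z_{j^*}=z$. For $j\ne j^*$, draw independent random signals $u_j$ and set $z_j=\Phi u_j$.
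\STATE Pick $\omega\in[0,1)$ uniformly and round entrywise: $\tilde z_j=2^{-B}\lfloor2^Bz_j+\omega\rfloor$.
\STATE Run the learner on $Y=[\nu(\tilde z_1),\ldots,\nu(\tilde z_N)]$ and $k,s,\gamma$, to obtain $\hat A,\hat X$.
\STATE Choose $H$ with independent columns whose span contains the atoms used by $\hat x_{j^*}$. Rescale $P_H$ to a polynomial $P$ whose largest coefficient has absolute value $1$.
\STATE Put $S_\beta=\zeta^{|\beta|}|\partial^\beta P(z)|$. Among multi-indices with $1\le|\beta|\le t$, choose one for which $S_\beta$ is at least half the maximum.
\STATE Obtain $\alpha$ by lowering a positive entry of $\beta$ by one, and set $v=\nabla\partial^\alpha P(z)$.
\STATE Let $J$ index the $m$ smallest values of $|\langle v,\phi_i\rangle|$.
\STATE Solve $\Phi_Jw=z$, and return the indices of the $r$ entries of $w$ largest in absolute value.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:red}
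For every $a$ and every learner, there are constants $c_0,p_0$ with the following property. If $p\ge p_0$ and the learner succeeds at the triple \eqref{eq:nks}, then for every admissible $\Phi$, Algorithm~\ref{alg:rec} finds the support of a random signal with probability at least $0.6$, in time $k^{c_0}$. For Gaussian $\Phi$, the success probability is at least $1/2$.
\end{thm}

\begin{proof}
Fix an admissible $\Phi$. We first analyze the algorithm in exact arithmetic. All $o(1)$ terms refer to $p\to\infty$ and are uniform in $m,r,t$ and $\Phi$.

Say that a signal $u$ with support $I$ is \emph{regular for} $\hat A$ if
\begin{equation}\label{eq:regular}
\theta\,\big|\langle\nabla\partial^\alpha Q(\Phi u),\phi_i\rangle\big|
\le\big|\partial^\alpha Q(\Phi u)\big|
\end{equation}
for all $Q\in\mathcal P(\hat A)$, all $|\alpha|<t$ and all $i\in I$. In words, if one of these polynomials is small at $\Phi u$, then so are its derivatives along the true atoms. The next claim says that no dictionary of size $K$ can violate this for many signals, even if it is chosen after seeing them. It is proved in the appendix.

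\smallskip
\noindent\textbf{Claim 3:} Let $u_1,\ldots,u_N$ be independent random signals. With probability $1-o(1)$, for every $\hat A\in\R^{n\times K}$ at least $0.98N$ of them are regular for $\hat A$.
\smallskip

Put $u_{j^*}=u$. The signals $u_1,\ldots,u_N$ are independent and identically distributed, and their joint law does not depend on $j^*$. So $j^*$ is independent of the signals, of $\omega$, and of the learner's random choices. By Claim 3, $u$ is regular for the returned dictionary except with probability $0.02+o(1)$.

With probability $1-o(1)$, all nonzero entries of all the signals have absolute value between $4^{-k}$ and $k$. In that case the entries of $z_j$ and $\tilde z_j$ are at most $k^4$ in absolute value. Rounding therefore changes each monomial by at most $tk^{4t}2^{-B}$, and
\begin{equation}\label{eq:round}
\big\|Y-[\nu(z_1),\ldots,\nu(z_N)]\big\|_F\le\gamma .
\end{equation}
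By \eqref{eq:lift}, the promise of Definition~\ref{def:learner} holds. Altogether, with probability at least $2/3-0.02-o(1)$, the entry bounds hold, the output satisfies (i)--(iii), and $u$ is regular. We show that the algorithm is correct on this event.

By (ii), the matrix $H$ in step 4 exists: take a maximal independent subset of the atoms used, and extend it by columns of the identity. The coefficient vector of $P$ has norm at most $\sqrt n$ and is orthogonal to $\hat A\hat x_{j^*}$. Hence (iii) and \eqref{eq:round} give
\[
S_0=|P(z)|\le\sqrt n\,\big\|\nu(z)-\hat A\hat x_{j^*}\big\|_2
\le\sqrt n\,(1+2^{k^a})\gamma\le\zeta^t .
\]
On the other hand, $P$ has a coefficient of absolute value $1$, so one of its derivatives of order $t$ has absolute value at least $1$. Thus the maximum in step 5 is at least $\zeta^t\ge S_0$. For the chosen $\beta$ and $\alpha$, we conclude that $S_\beta\ge\zeta^t/2$ and $S_\alpha\le2S_\beta$, including when $\alpha=0$. Since $\partial^\beta P(z)$ is an entry of $v$,
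\begin{equation}\label{eq:v}
\|v\|_\infty\ge\zeta^t/2,\qquad
|\partial^\alpha P(z)|\le2\zeta\,|\partial^\beta P(z)|\le2\zeta\|v\|_\infty .
\end{equation}

Condition \eqref{eq:regular} is unchanged by rescaling $Q$, so it applies to $P$. Together with \eqref{eq:v}, it yields
\begin{equation}\label{eq:small}
|\langle v,\phi_i\rangle|\le\frac{2\zeta}{\theta}\|v\|_\infty=8^{-k}\|v\|_\infty
\qquad\text{for all }i\in I .
\end{equation}
By admissibility, every set of $m$ columns contains one with
\begin{equation}\label{eq:large}
|\langle v,\phi_i\rangle|\ge\frac{4^{-k}}{\sqrt m}\|v\|_2\ge2\cdot8^{-k}\|v\|_\infty .
\end{equation}
Consequently, at most $m-1$ columns have $|\langle v,\phi_i\rangle|<2\cdot8^{-k}\|v\|_\infty$, and these include all columns in $I$. It follows that $I\subseteq J$. As $\Phi_J$ is invertible, step 8 finds $w=u_J$ and returns $I$.

The following claim, also proved in the appendix, completes the proof.

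\smallskip
\noindent\textbf{Claim 4:} The algorithm can be implemented with $k^{c_0}$ bit operations, losing $o(1)$ in success probability. Moreover, a Gaussian matrix is admissible with probability $1-o(1)$.
\end{proof}

\begin{rmk}
Because Theorem~\ref{thm:red} holds for every admissible matrix, the Gaussian ensemble in Assumption~\ref{as:cs} can be replaced by any hard distribution of admissible matrices. The choice $t=1$ is also informative. A learner that saves one coefficient whenever $s\le n/C$ would recover random $r$-sparse signals from $Cr$ Gaussian measurements in polynomial time, however large $p$ is.
\end{rmk}

\section*{Appendix, Part I: A Uniform Bound over All Dictionaries}
Claims 2 and 3 must hold for all real dictionaries at once, with no bound on their conditioning. We obtain this from two classical results, combined in the manner of Goldberg and Jerrum \cite{gj}.
\begin{itemize}
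\item Any $M\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta M/v)^v$ sign vectors in $\{-,0,+\}^M$ \cite{warren,gj}.
\item Suppose a family of sets cuts out at most $\Pi$ subsets of any $2N$ points. For $N\ge2/\eta^2$ independent samples from one distribution, the empirical frequency of every set is within $\eta$ of its probability, except with probability at most $4\Pi e^{-\eta^2N/8}$ \cite{vc}.
\end{itemize}
The families used below are semialgebraic, so no measurability issue arises.

\begin{lem}\label{lem:uniform}
Fix $a$, let $n\le k$, and define $N,K$ by \eqref{eq:NK}. Let $\xi_1,\ldots,\xi_N$ be independent and identically distributed. For each $\hat A\in\R^{n\times K}$, let $E_{\hat A}$ be a set with $\Pr(\xi_1\in E_{\hat A})\le0.01$. Suppose that, for each fixed $\xi$, whether $\xi\in E_{\hat A}$ is determined by the signs of at most $N^{2n}$ polynomials of degree at most $2n$ in the entries of $\hat A$. Then, with probability $1-o(1)$ as $k\to\infty$, every $E_{\hat A}$ contains at most $0.02N$ of the samples.
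\end{lem}

\begin{proof}
Apply the first result with $v=nK$, $\Delta=2n$ and $M=2N^{2n+1}$, repeating polynomials if necessary. It gives
\[
\log\Pi\le nK\log\big(32eN^{2n+1}\big)=O(n^2K\log N)
=O\Big(\frac{N\log N}{k}\Big)=o(N).
\]
Now apply the second result with $\eta=0.01$.
\end{proof}

\section*{Appendix, Part II: Proofs of the Claims}
\noindent\textbf{Proof of Claim 1:}
Except with probability $nNe^{-\Omega(d)}=o(1)$, all errors have absolute value at most $d$. Let $\ell=\lceil\log_2q\rceil=O(\log d)$. For every column $W_i$ of $W$ and every $0\le l<\ell$, include the atom $2^lW_i\bmod q$, viewed as an integer vector with entries in $\{0,\ldots,q-1\}$. Expanding the entries of $g_j$ in binary gives the integer identity
\[
y_j=\sigma_j+(e_j-q\kappa_j),
\]
where $\sigma_j$ is a sum of at most $d\ell$ of these atoms and $\kappa_j=\lfloor(\sigma_j+e_j)/q\rfloor$. The entries of $\kappa_j$ lie in $\{-1,\ldots,d\ell\}$. Hence the entries of $e_j-q\kappa_j$ lie in a fixed set $T$ with
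\[
|T|\le(2d+1)(d\ell+2)\le d^3
\]
for large $d$.

Split the $n$ coordinates into $n/h$ blocks of size $h$. For each block, include as atoms all vectors with entries in $T$ on that block and zero elsewhere. Then $e_j-q\kappa_j$ is a sum of $n/h$ atoms. For large $d$, the total sparsity is at most $d\ell+n/h\le\epsilon n$. The number of atoms is at most
\[
d\ell+(n/h)d^{3h}\le d\ell+n^{1+\epsilon/2}\le k.\quad\blacksquare
\]

\medskip
\noindent\textbf{Proof of Claim 2:}
Let $V\subseteq\R^n$ be a subspace of dimension at most $(1-\epsilon)n$. In a basis matrix for $V$, choose a set $R$ of $\dim V$ rows whose determinant has the largest absolute value. By Cramer's rule, there are coefficients $|\lambda_{il}|\le1$ such that $v_i=\sum_{l\in R}\lambda_{il}v_l$ for all $v\in V$ and $i\notin R$. If $y$ is within distance $1$ of $V$, then
\[
\Big|y_i-\sum_{l\in R}\lambda_{il}y_l\Big|\le1+|R|\le n
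\qquad\text{for all }i\notin R .
\]
Once the coordinates in $R$ are fixed, this leaves at most $3n$ integer values for each other coordinate. A uniform $y$ is therefore within distance $1$ of $V$ with probability at most $(3n/q)^{\epsilon n}\le(2N)^{-n}$.

Let $E_{\hat A}$ consist of the points within distance $1$ of the span of at most $(1-\epsilon)n$ columns of $\hat A$. There are at most $(K+1)^n\le N^n$ such spans, so $\Pr(y\in E_{\hat A})\le2^{-n}$. Write $G(\cdot)$ for the Gram determinant, with $G(\emptyset)=1$. Then $y\in E_{\hat A}$ if and only if some set $J$ of at most $(1-\epsilon)n$ columns satisfies
\[
G(\hat A_J)>0\qquad\text{and}\qquad G([\hat A_J,y])\le G(\hat A_J).
\]
These conditions involve at most $2N^n$ polynomials of degree at most $2n$ in $\hat A$. By Lemma~\ref{lem:uniform}, with probability $1-o(1)$ every $E_{\hat A}$ contains at most $0.02N$ columns of $Y$. On that event, every pair with the permitted size and sparsity has $\|Y-\hat A\hat X\|_F^2\ge0.98N$. $\blacksquare$

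\medskip
\noindent\textbf{Proof of Claim 3:}
Fix $\hat A$, a polynomial $Q\in\mathcal P(\hat A)$ and a multi-index $\alpha$. Condition on the support $I$, choose $i\in I$, and condition on all entries of the signal except the $i$-th, which we call $x$. Then $f(x)=\partial^\alpha Q(\Phi u)$ is a univariate polynomial of degree at most $t$, and
\[
f'(x)=\langle\nabla\partial^\alpha Q(\Phi u),\phi_i\rangle .
\]
Inequality \eqref{eq:regular} fails exactly when $\theta|f'(x)|>|f(x)|$. This cannot happen if $f$ is constant. Otherwise, the identity $f'(x)/f(x)=\sum_\rho(x-\rho)^{-1}$, where $\rho$ runs over the complex roots with multiplicity, shows that $x$ must lie within $t\theta$ of a root. The real numbers with this property form a set of length at most $2t^2\theta$. The Gaussian density is less than $1/2$, so the failure probability is at most $t^2\theta$.

There are at most $(K+n)^{n-1}\le N^{n-1}$ choices of $Q$, at most $\binom{m+t-1}{t-1}\le n$ choices of $\alpha$, and $r$ choices of $i$. Let $E_{\hat A}$ be the set of signals that are not regular for $\hat A$. Since $nrt^2\le k^4\le N$,
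\[
\Pr(u\in E_{\hat A})\le N^{n-1}nrt^2\theta\le N^{-n}\le0.01 .
\]
For a fixed signal, square both sides of \eqref{eq:regular}. The coefficients of $P_H$ have degree at most $n-1$ in the entries of $\hat A$. Hence regularity is determined by the signs of at most $N^{n-1}nr\le N^{2n}$ polynomials of degree at most $2n$ in these entries. Lemma~\ref{lem:uniform} gives the claim. $\blacksquare$

\medskip
\noindent\textbf{Proof of Claim 4:}
The random choices can be simulated to $\mathrm{poly}(k)$ bits in polynomial time, with negligible statistical error. In step 2, compute each entry of $2^Bz_j+\omega$ to accuracy $2^{-k}$. This determines its integer part unless the entry is within $2^{-k}$ of an integer. Since $\omega$ is uniform, the probability that this happens for any entry is at most $2mN2^{-k}=o(1)$. Thus the learner receives the same input as in the exact analysis. That input has length $\mathrm{poly}(k)$, and so does the output. Step 4 is then exact rational linear algebra.

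The remaining steps tolerate numerical error.
\begin{itemize}
\item In step 5 there are at most $\binom{m+t}{t}\le2n$ scores, and the largest is at least $\zeta^t$. It suffices to maximize estimates with error at most $\zeta^t/4$.
\item In step 7, by \eqref{eq:v}--\eqref{eq:large}, errors smaller than $8^{-k}\zeta^t/4$ in the inner products preserve the inclusion $I\subseteq J$.
\item In step 8 we have $\|\Phi_J^{-1}\|\le4^k$, and errors smaller than $4^{-k}/2$ in the entries of $w$ do not affect the answer.
\end{itemize}
The quantities in steps 5 and 7 are absolute values of polynomials of degree at most $t+1$ in $z$ and $\Phi$, whose coefficients and arguments are bounded by $2^{\mathrm{poly}(k)}$. So $\mathrm{poly}(k)$ bits of the input suffice in all three steps. Every polynomial bound here depends only on $a$ and the learner, which gives the constant $c_0$.

Finally, let $\Phi$ be Gaussian. Its entries are bounded by $p$ with probability $1-o(1)$. If an $m\times m$ submatrix has a singular value below $4^{-p}$, then one of its columns is within $\sqrt m\,4^{-p}$ of the span of the others. Each such distance is distributed as the absolute value of a standard Gaussian. A union bound over the columns and the at most $2^p$ submatrices gives a failure probability of at most $2^pm^{3/2}4^{-p}=o(1)$. $\blacksquare$

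\end{document}
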